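Claude

*Autonomous unpublished manuscript*

UDC 519.21

# The optimal oracle factor for incoherent libraries in φ-sub-Gaussian noise

*Donoho and Johnstone showed that, in Gaussian noise, thresholding in an empirically chosen basis comes within a logarithmic factor of the ideal risk. For Weibull tails of order $1<q<2$, Troshki proposed a factor with the larger power $2/q$ of the logarithm. We determine how far this can be improved for libraries in $\mathbb R^n$ that have at most $n^a$ vectors ($a>1$ fixed), all entries at most $(\log n)^{-1/2}$ in modulus, and coherence at most $\mu$. For i.i.d. Weibull noise, the best factor valid with a fixed probability for all such libraries has order $\log n+\min\{1,\mu\log n\}(\log n)^{2/q}$. The lower bound holds for every estimator, and best-basis thresholding attains it. Both bounds are proved for general φ-sub-Gaussian tails, the lower one under a condition on shifts of the noise law.*

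*Keywords: signal de-noising, φ-sub-Gaussian noise, Weibull distribution, coherence, minimax lower bound.*

## Introduction

A signal $s\in\mathbb R^n$ is observed as $y=s+z$, where the noise $z$ has independent coordinates of unit scale. A library $\mathcal L$ of orthonormal bases is given, with $M$ distinct vectors, called atoms. We ask for the least $\rho$ for which some estimator satisfies, with high probability,
$$\|\hat s-s\|_2^2\le\rho\,\mathcal R^*(s,\mathcal L),\qquad \mathcal R^*(s,\mathcal L)=\min_{\mathcal B\in\mathcal L}\sum_{e\in\mathcal B}\min(\langle s,e\rangle^2,1).\tag{1}$$

A factor of order $\log M$ was obtained for Gaussian noise in [1] and for strictly sub-Gaussian noise in [2]. Troshki [3] considered φ-sub-Gaussian noise, whose theory is developed in [4]. For tails $\exp(-x^q/q)$ with $1<q<2$, the factor in [3] contains $(\log M)^{2/q}$.

Thresholding in one basis under non-Gaussian noise is studied in [5]. By [6], the power $2/q$ is unavoidable in the standard basis, whose atoms sit on single coordinates. In contrast, well-spread regression designs admit Gaussian rates under restricted eigenvalue conditions [7]. A coherence bound $\mu$ guarantees such conditions only for signals with $O(1/\mu)$ terms. The authors of [6] ask which rates occur between the degenerate and the well-spread designs.

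In this paper all atoms are *flat*: $\|e\|_\infty\le(\log n)^{-1/2}$. The noise coefficients then have Gaussian size, and each basis taken alone admits the factor $O(\log n)$. We show that the heavy tails nevertheless return through the choice of basis. For Weibull noise with $1<q<2$, in the worst case over flat libraries with $M\le n^a$ and coherence at most $\mu$, the optimal factor has order
$$\log n+\min\{1,\mu\log n\}\,(\log n)^{2/q}.\tag{2}$$
Thus the power $2/q$ cannot be lowered even at coherence $1/\log n$. The Gaussian order is guaranteed exactly when $\mu=O((\log n)^{-2/q})$. There is no restriction on the sparsity of the signal or on the number of bases.

In the lower bound, the bases correspond to the perfect matchings of a hypergraph. The upper bound rests on the fact that an orthogonal representation in an incoherent library is determined by a small fraction of its atoms.

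## 1 Basic definitions and preliminary results

**Definition 1** ([4]). An N-function is an even convex function $\varphi$, positive away from $0$, with $\varphi(x)/x\to0$ as $x\to0$ and $\varphi(x)/x\to\infty$ as $x\to\infty$. We always assume $\liminf_{x\to0}\varphi(x)/x^2>0$. The Young–Fenchel transform $\psi(x)=\sup_y(xy-\varphi(y))$ is again an N-function.

**Definition 2** ([4]). A centered variable $\xi$ belongs to $Sub_\varphi(\Omega)$ if, for some $b>0$, $\mathsf Ee^{\lambda\xi}\le e^{\varphi(b\lambda)}$ for all real $\lambda$. The infimum of such $b$ is the norm $\tau_\varphi(\xi)$.

**Lemma 1** ([4]). *If $\tau_\varphi(\xi)\le1$, then $\mathsf P\{|\xi|>x\}\le2e^{-\psi(x)}$ for all $x>0$. Conversely, a centered variable with this tail bound belongs to $Sub_\varphi(\Omega)$.*

By convexity,
$$\psi(tx)\ge t\psi(x)\qquad(t\ge1).\tag{3}$$
For large $n$ put
$$T_n=\psi^{-1}(\log n),\qquad \kappa_n=\max_{1\le x\le T_n}\frac{x^2}{\psi(x)},\qquad \rho_n(\mu)=\bigl(1+\kappa_n\min\{1,\mu\log n\}\bigr)\log n.$$
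Inequality (3) gives
$$T_n\le\frac{\log n}{\psi(1)},\qquad \frac1{\psi(1)}\le\kappa_n\le\frac{\log n}{\psi(1)^2}.\tag{4}$$

The first condition below is used for the upper bound and the second for the lower bound.

**Condition A.** The $z_i$ are independent and centered, and $\mathsf P\{|z_i|>x\}\le2e^{-\psi(x)}$ for $x>0$.

**Condition B.** The $z_i$ are i.i.d. The Kullback–Leibler divergence $D(t)$ of the law of $z_1+t$ from that of $z_1$ tends to $0$ as $t\downarrow0$, and $D(t)\le C_0\psi(t)$ for $t\ge1$.

By Lemma 1, Condition A holds for all independent variables with $\tau_\varphi(z_i)\le1$.

**Example 1.** Suppose that $\psi(2x)\le C\psi(x)$ for $x\ge1$, and let $\zeta$ have density proportional to $e^{-\psi}$. Since $\psi$ is superadditive on $[0,\infty)$, we have $\mathsf P\{|\zeta|>x\}\le e^{-\psi(x)}$. Hence $\tau=\tau_\varphi(\zeta)<\infty$. For $z_1=\zeta/\tau$,
$$D(t)=\mathsf E\psi(\zeta+\tau t)-\mathsf E\psi(\zeta)\le\mathsf E\psi(2\zeta)+\psi(2\tau t).$$
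As $\psi$ grows at most polynomially, $D$ is finite and continuous. So i.i.d. copies of $z_1$ have norm $1$ and satisfy both conditions.

**Example 2.** Let $q>1$ and $1/p+1/q=1$. As in [3], take $\varphi(x)=|x|^p/p$ if $q\ge2$, and $\varphi(x)=\max(x^2,|x|^p)/p$ if $q<2$. Then $\psi(x)\le|x|^q/q$, with equality for $|x|\ge1$. The symmetric Weibull law $\mathsf P\{|z_1|>x\}=e^{-x^q/q}$ therefore satisfies Condition A. For this law
$$D(t)=(q-1)\,\mathsf E\log\frac{|z_1|}{|z_1+t|}+\frac1q\mathsf E\bigl(|z_1+t|^q-|z_1|^q\bigr).$$
The density is bounded and rapidly decreasing, so $\mathsf E\log|z_1+t|$ is continuous in $t$ and bounded below. Condition B follows. Here $\kappa_n=q$ for $q\ge2$, and $\kappa_n\log n=(q\log n)^{2/q}$ for $q<2$.

**Lemma 2** ([8, Ch. 2] for (a) and (b); [9] for (c)). *Let $\xi_i$ be independent, $\|v\|_2=1$, $t\ge1$, and $X=\sum_iv_i(\xi_i-\mathsf E\xi_i)$.*

*(a) If $\mathsf P\{|\xi_i|>x\}\le Ae^{-x/b}$ for all $x>0$, then $\mathsf P\{|X|>C_Ab(\sqrt t+t\|v\|_\infty)\}\le2e^{-t}$.*

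*(b) If $\mathsf P\{|\xi_i|>x\}\le Ae^{-x^2/b^2}$ for all $x>0$, then $\mathsf P\{|X|>C_Ab\sqrt t\}\le2e^{-t}$.*

*(c) If $\xi$ is uniform on the unit sphere of an $m$-dimensional subspace, then $\mathsf P\{|\langle\xi,v\rangle|>x\}\le2e^{-mx^2/2}$.*

## 2 Main results

Fix $a>1$ and put
$$\varepsilon=\min\{1/10,(a-1)/4\},\qquad d=\lfloor n^\varepsilon\rfloor.$$
Throughout, $n$ is sufficiently large. Neither the required size of $n$ nor the positive constants $c,C$ depend on $\mu$, the library or the signal.

**Lemma 3.** *Assume Condition A.*

*(a) If $\|e\|_2=1$ and $\|e\|_\infty\le(\log n)^{-1/2}$, then $\mathsf P\{|\langle z,e\rangle|>C\sqrt{\log n}\}\le2n^{-2a-1}$.*

*(b) There is an event $G$ with $\mathsf P(G)\ge1-2n^{-a-1}$ such that, for all $v\in\mathbb R^n$ and $t\ge1$,*
$$\mathsf P\bigl(G\cap\{|\langle z,v\rangle|>C\sqrt{\kappa_nt}\,\|v\|_2\}\bigr)\le2e^{-t}.$$

*Proof.* By (3), $\psi(x)\ge\psi(1)x$ for $x\ge1$. So (a) is Lemma 2(a) with $t=(2a+1)\log n$.

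For (b), let $A=a+2$ and $G=\{\max_i|z_i|\le AT_n\}$. By (3), $\mathsf P\{|z_i|>AT_n\}\le2n^{-A}$, which gives the bound on $\mathsf P(G)$. The definition of $\kappa_n$ and (3) show that $\psi(x)\ge x^2/(A\kappa_n)$ on $[1,AT_n]$. Hence $\bar z_i=z_i\mathbf 1\{|z_i|\le AT_n\}$ satisfies the hypothesis of Lemma 2(b) with $b^2=A\kappa_n$. By Cauchy–Schwarz, $|\mathsf E\bar z_i|\le Cn^{-A/2}$, so $\|\mathsf E\bar z\|_2\le C/n$. Finally, $z=\bar z$ on $G$. □

The next lemma is a form of Fano's inequality (compare [10]).

**Lemma 4.** *Assume Condition B. Let an index set be divided into $k$ classes of size at most $3d$. To its elements $h$ assign pairwise disjoint sets $J_h$ of $\ell$ coordinates. Let $\mathcal N$ be a family of at least $d^{0.9k}$ sets, each consisting of one element from every class. For $s_*\in\mathbb R^n$ and $x>0$ put*
$$s_N=s_*+x\sum_{h\in N}\mathbf 1_{J_h},\qquad N\in\mathcal N.$$
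*Then for every estimator there is $N\in\mathcal N$ such that, when $y=s_N+z$,*
$$\mathsf P\Bigl\{\|\hat s-s_N\|_2^2<\frac{k\ell x^2}4\Bigr\}\le\frac{3(\ell D(x)+1)}{\log d}.\tag{5}$$

*Proof.* Suppose that $s_N$ and $s_{N'}$ lie in one open ball of squared radius $k\ell x^2/4$. Since $\|s_N-s_{N'}\|_2^2=2\ell x^2|N\setminus N'|$, the sets $N,N'$ differ in fewer than $k/2$ classes. Such a ball therefore contains at most $2^k(3d)^{k/2}\le d^{-k/3}|\mathcal N|$ of the signals.

Let $N$ be uniform on $\mathcal N$. Let $P$ and $Q$ be the laws of $(N,y)$ when $y=s_N+z$ and $y=s_*+z$, respectively. Let $W$ be the event in (5). Under $Q$, the data are independent of $N$, so $Q(W)\le d^{-k/3}$. The data processing inequality gives
$$k\ell D(x)=\mathrm{KL}(P\|Q)\ge P(W)\log\frac1{Q(W)}-\log2.$$
Thus (5) holds on average over $N$. □

**Lemma 5.** *Let $k=\lfloor\sqrt n\rfloor$ and $r=\lfloor\frac1{20}\log d\rfloor$. There is an $r$-partite $r$-uniform hypergraph with parts of size $k$ in which distinct edges share at most two vertices, every vertex lies in at most $3d$ edges, and there are at least $d^{0.9k}$ perfect matchings.*

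*Proof.* We use the planting method (see [11]). Form $H_0$ by keeping each of the $k^r$ possible edges independently with probability $\pi=d/k^{r-1}$. Write $Z$ for the number of perfect matchings. Then
$$Z_0:=\mathsf EZ(H_0)=(k!)^{r-1}\pi^k\ge(de^{-r})^k\ge d^{0.95k}.$$
Let $H$ be the union of $H_0$ with an independent uniform perfect matching of the complete $r$-partite hypergraph. The law of $H$ has density $Z/Z_0$ with respect to that of $H_0$. Consequently $\mathsf P\{Z(H)\le Z_0/2\}\le1/2$.

By Chernoff's bound, some degree in $H$ exceeds $2d+1$ with probability at most $kre^{-d/3}=o(1)$. A given edge shares three or more vertices with at most $r^3k^{r-3}$ others. The planted edges are disjoint, so the expected number of such pairs in $H$ is at most
$$(kd+k)r^3k^{r-3}\pi\le2r^3d^2/k=o(1).$$
All three properties therefore hold together with positive probability. □

**Lemma 6.** *Let $\{b_h\}$ be at most $n$ unit vectors, with $b_h$ supported in a set $I_h$ of at least $\sqrt n/2$ coordinates. Let $1\le g\le\sqrt n/2$ be an integer. There are orthonormal bases $\mathcal B_h$ of $\mathbb R^{I_h}$ such that $\sqrt g\,b_h$ is a sum of $g$ vectors of $\mathcal B_h$ and, for $f\in\mathcal B_h$, $f'\in\mathcal B_{h'}$, $h\ne h'$,*
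$$\|f\|_\infty\le\|b_h\|_\infty+n^{-1/5},\qquad|\langle f,f'\rangle|\le\frac{|\langle b_h,b_{h'}\rangle|}g+2n^{-1/5}.$$

*Proof.* Take any orthonormal basis of $\mathbb R^{I_h}$ whose first $g$ vectors sum to $\sqrt g\,b_h$. Apply a Haar-distributed orthogonal map of $\mathbb R^{I_h}$ fixing $b_h$, independently for each $h$. Every resulting vector has the form
$$f=\gamma b_h+\sqrt{1-\gamma^2}\,\xi_f,\qquad\gamma\in\{0,g^{-1/2}\},$$
with $\xi_f$ uniform on the unit sphere of $\mathbb R^{I_h}\cap b_h^\perp$.

Let $v$ range over the standard basis vectors, the $b_{h'}$, and the vectors of $\mathcal B_{h'}$ for $h'\ne h$. Each such $v$ is independent of $\xi_f$, and there are at most $3n^4$ pairs $(f,v)$. By Lemma 2(c), all of them satisfy $|\langle\xi_f,v\rangle|\le n^{-1/5}$, except with probability at most $6n^4\exp(-n^{1/10}/5)<1$. Expanding $f$ gives the first inequality. Expanding $f$ and then $f'$ gives the second. □

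We now describe the de-noising problem. Let $\mathcal M$ be the set of atoms of $\mathcal L$, with $e$ and $-e$ identified, and let $M=|\mathcal M|$. Denote by $\mathfrak L_n(a,\mu)$ the class of libraries in $\mathbb R^n$ such that
$$M\le n^a,\qquad\|e\|_\infty\le(\log n)^{-1/2},\qquad|\langle e,f\rangle|\le\mu\quad(e,f\in\mathcal M,\ e\ne f).$$

Call $S\subset\mathcal M$ *admissible* if it lies in a basis of $\mathcal L$. Write $\Pi_S$ for the orthogonal projection onto its span. The estimator $\hat s_\Lambda$ of [1–3] chooses a basis minimizing $\sum_{e\in\mathcal B}\min(\langle y,e\rangle^2,\Lambda)$ and keeps the coefficients that exceed $\sqrt\Lambda$ in modulus. Thus $\hat s_\Lambda=\Pi_{\hat S}y$, where $\hat S$ minimizes
$$\|y-\Pi_Sy\|_2^2+\Lambda|S|\tag{6}$$
over admissible sets. Put
$$K(S)=\|s-\Pi_Ss\|_2^2+\Lambda|S|,\qquad\theta=\min\{1,4\mu\log M\}.$$
For $F\subset\mathcal M$, let $\mathcal C_F$ consist of $F$ and all atoms orthogonal to $F$.

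The next lemma uses the fingerprint idea of Kleitman and Winston [12]. It produces a subdictionary in which $S$ satisfies Tropp's exact recovery condition [13], however large $S$ is.

**Lemma 7.** *Let $\mathcal M$ have coherence at most $\mu$. Every orthonormal $S\subset\mathcal M$ has a subset $F=F(S)$ such that $|F|\le\theta|S|$, $S\subset\mathcal C_F$, and*
$$\sum_{e\in S}|\langle e,f\rangle|\le\frac12\qquad\text{for all }f\in\mathcal C_F\setminus S.\tag{7}$$

*Proof.* The inclusion $S\subset\mathcal C_F$ holds for every $F\subset S$. Call an atom outside $S$ bad if it violates the inequality in (7). If $\mu|S|\le1/2$, there are no bad atoms, and we take $F=\emptyset$.

Otherwise, each bad atom is non-orthogonal to more than $1/(2\mu)$ elements of $S$. By averaging, for any collection of bad atoms, some $e\in S$ is non-orthogonal to a fraction at least $1/(2\mu|S|)$ of them. Starting with all bad atoms, add such an $e$ to $F$, discard those not orthogonal to it, and repeat. None remains after $\lceil2\mu|S|\log M\rceil\le4\mu|S|\log M$ steps. □

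Fix $s$ and $\Lambda$. For each $F\subset\mathcal M$ choose a minimizer $(\alpha_f)_{f\in\mathcal C_F}$ of
$$\frac12\Bigl\|s-\sum_{f\in\mathcal C_F}\alpha_ff\Bigr\|_2^2+\sqrt\Lambda\sum_{f\in\mathcal C_F}|\alpha_f|,$$
and set $u_F=\sum\alpha_ff$. These vectors are non-random and are used only in the analysis.

**Lemma 8.** *Let $S$ and $F$ be as in Lemma 7. Then $u_F-\Pi_Ss=\sum_{f\in\mathcal C_F}\beta_ff$, where*
$$\sqrt\Lambda\,\|\beta\|_1\le4K(S),\qquad\text{and}\qquad\|s-u_F\|_2^2\le2K(S).$$

*Proof.* Write $m=\sqrt\Lambda$, $\bar s=s-\Pi_Ss$ and $w=u_F-\Pi_Ss$. Take $\beta_f=\alpha_f-\langle s,f\rangle$ for $f\in S$, and $\beta_f=\alpha_f$ otherwise. Let $b_{\rm in}$ and $b_{\rm out}$ be the sums of $|\beta_f|$ over $S$ and over $\mathcal C_F\setminus S$.

Since $s-u_F=\bar s-w$, the optimality conditions say that $|\langle\bar s-w,f\rangle|\le m$ and $\alpha_f\langle\bar s-w,f\rangle=m|\alpha_f|$ for $f\in\mathcal C_F$. Hence
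$$\langle\bar s-w,w\rangle\ge m(b_{\rm out}-b_{\rm in}).$$
For $e\in S$ we have $\langle\bar s,e\rangle=0$, so
$$\Bigl|\beta_e+\sum_{f\notin S}\beta_f\langle f,e\rangle\Bigr|=|\langle w,e\rangle|\le m.$$
Summing over $e$ and using (7) gives $b_{\rm in}\le m|S|+b_{\rm out}/2$. Therefore
$$\frac m2b_{\rm out}+\|w\|_2^2-\langle\bar s,w\rangle\le\Lambda|S|.\tag{8}$$
As $\|w\|_2^2-\langle\bar s,w\rangle\ge-\|\bar s\|_2^2/4$, we obtain
$$m\|\beta\|_1\le\Lambda|S|+\tfrac32mb_{\rm out}\le4\Lambda|S|+\tfrac34\|\bar s\|_2^2\le4K(S).$$
Also by (8),
$$\|\bar s-w\|_2^2\le\|\bar s\|_2^2+2\bigl(\|w\|_2^2-\langle\bar s,w\rangle\bigr)\le2K(S).\qquad\square$$

**Theorem 1.** *Assume Condition B, and let $a>1$ and $0<\eta<1$. There are $c>0$ and $n_0$, depending only on $\varphi$, the noise law, $a$ and $\eta$, with the following property. For all $n\ge n_0$ and $\mu\in[0,1]$ there is a library $\mathcal L\in\mathfrak L_n(a,\mu)$ such that every estimator satisfies, for some $s\ne0$,*
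$$\mathsf P\bigl\{\|\hat s-s\|_2^2\ge c\,\rho_n(\mu)\,\mathcal R^*(s,\mathcal L)\bigr\}\ge1-\eta.$$

*Proof.* We build one library for each of the two terms of $\rho_n(\mu)$, and use the one that corresponds to the larger term. If $\mu<(\log n)^{-2}$, then $\rho_n(\mu)\le C\log n$ by (4), and the first library suffices.

Fix $\delta\in(0,1)$ so small that, for large $n$, the right side of (5) is at most $\eta$ whenever $\ell D(x)\le(C_0+3)\delta\log n$.

*The first library.* Let $\ell_0=\lceil2\log n\rceil$, and fix $x_0>0$ with $D(x_0)\le\delta$. Divide the coordinates into $d$ blocks $J_h$ of size $\ell_0$ and one remaining block. Take the discrete cosine basis on each block. The resulting basis has entries at most $\sqrt{2/\ell_0}$ in modulus, so by itself it forms a library in $\mathfrak L_n(a,0)$.

Each signal $x_0\mathbf 1_{J_h}$ is a multiple of an atom and has $\mathcal R^*\le1$. By Lemma 4 with $k=1$, for one of these signals the loss is at least $\frac12x_0^2\log n$ with probability at least $1-\eta$.

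*The amplitude.* From now on $\mu\ge(\log n)^{-2}$. Let $x_1\in[1,T_n]$ attain the maximum defining $\kappa_n$, and put $x=\max(1,\delta x_1)$. We claim that
$$\psi(x)\le\delta\log n,\qquad x^2/\psi(x)\ge\delta\kappa_n.$$
If $x=\delta x_1$, both follow from $\psi(x)\le\delta\psi(x_1)$. If $x=1$, the first holds for large $n$, and the second follows from $\kappa_n\le x_1/\psi(1)\le1/(\delta\psi(1))$. With $\ell=\lfloor\delta\log n/\psi(x)\rfloor$ we obtain
$$\ell D(x)\le C_0\delta\log n,\qquad\ell x^2\ge\tfrac12\delta^2\kappa_n\log n,\qquad\max(x,\ell)\le C\log n.\tag{9}$$

*The second library.* Take the hypergraph of Lemma 5, and let $\mathcal N$ be its set of perfect matchings. Partition the $n$ coordinates into $kr$ blocks $I_v$, one for each vertex, of size at least $\sqrt n/(2r)$. For a vertex $v$ and an edge $h$ put
$$w_v=\frac{\mathbf 1_{I_v}}{\sqrt{|I_v|}},\qquad w_h=\frac1{\sqrt r}\sum_{v\in h}w_v,\qquad I_h=\bigcup_{v\in h}I_v.$$
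Classify the edges by their vertex in the first part. For each edge $h$, choose a set $J_h$ of $\ell$ coordinates in the block of that vertex. Since $3d\ell\le\sqrt n/(2r)$, these sets can be taken pairwise disjoint.

Let $b_h$ be the unit vector in the direction of $n^2w_h+x\mathbf 1_{J_h}$. By (9), $\|b_h-w_h\|_2\le1/n$. Moreover $\|w_h\|_\infty\le\sqrt2\,n^{-1/4}$, and distinct edges share at most two vertices. Hence
$$\|b_h\|_\infty\le n^{-1/5},\qquad|\langle b_h,b_{h'}\rangle|\le\frac2r+\frac2n\le\frac3r\quad(h\ne h').$$
Apply Lemma 6 with
$$g=\Bigl\lceil\frac6{\mu r}\Bigr\rceil\le\frac C{\min\{1,\mu\log n\}}\le C\log n.\tag{10}$$
For $N\in\mathcal N$ the sets $I_h$, $h\in N$, partition the coordinates. So $\mathcal B_N=\bigcup_{h\in N}\mathcal B_h$ is an orthonormal basis of $\mathbb R^n$. Let $\mathcal L=\{\mathcal B_N:N\in\mathcal N\}$.

This library has at most $\sum_h|I_h|\le3dn\le n^a$ atoms. Their entries are at most $2n^{-1/5}$ in modulus, and their coherence is at most $3/(gr)+2n^{-1/5}\le\mu$. Thus $\mathcal L\in\mathfrak L_n(a,\mu)$.

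*The signals.* A perfect matching covers each vertex once, so
$$s_N:=\sum_{h\in N}\bigl(n^2w_h+x\mathbf 1_{J_h}\bigr)=\frac{n^2}{\sqrt r}\sum_vw_v+x\sum_{h\in N}\mathbf 1_{J_h}.$$
The first expression shows that $s_N$ is a combination of $kg$ vectors of $\mathcal B_N$, and hence $\mathcal R^*(s_N,\mathcal L)\le kg$. The second has the form required in Lemma 4. By that lemma, (9) and (10), for some $N$ we have, with probability at least $1-\eta$,
$$\|\hat s-s_N\|_2^2\ge\frac{k\ell x^2}4\ge\frac{\delta^2\kappa_n\log n}{8g}\,kg\ge c\,\kappa_n\min\{1,\mu\log n\}(\log n)\,\mathcal R^*(s_N,\mathcal L).\qquad\square$$

**Theorem 2.** *Assume Condition A and let $a>1$. There are $C_1$ and $n_0$, depending only on $\varphi$ and $a$, such that for all $n\ge n_0$, $\mu\in[0,1]$, $\mathcal L\in\mathfrak L_n(a,\mu)$, $\Lambda\ge C_1\rho_n(\mu)$ and $s\in\mathbb R^n$,*
$$\mathsf P\bigl\{\|\hat s_\Lambda-s\|_2^2\le2\Lambda\,\mathcal R^*(s,\mathcal L)\bigr\}\ge1-n^{-a}.$$

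*Proof.* Let $S_0$ minimize $K$ over admissible sets. Put $K_0=K(S_0)$ and $F_0=F(S_0)$. Since $\Lambda\ge1$,
$$K_0=\min_{\mathcal B\in\mathcal L}\sum_{e\in\mathcal B}\min(\langle s,e\rangle^2,\Lambda)\le\Lambda\mathcal R^*(s,\mathcal L).$$
Consider the inequalities
$$|\langle z,e\rangle|\le\sqrt\Lambda/40\qquad\text{for all }e\in\mathcal M,\tag{11}$$
$$|\langle z,u_F-u_{F_0}\rangle|\le C\sqrt{\kappa_n(|F|+|F_0|)\log n}\;\|u_F-u_{F_0}\|_2\qquad\text{for all }F\subset\mathcal M.\tag{12}$$
For large $C_1$, Lemma 3(a) shows that (11) fails with probability at most $2n^{-a-1}$.

Inequality (12) is trivial when $j=|F|+|F_0|$ is zero. For each $j\ge1$ there are at most $n^{aj}$ sets $F$, and we apply Lemma 3(b) with $t=(2a+1)j\log n$. So (12) fails with probability at most
$$2n^{-a-1}+2\sum_{j\ge1}n^{-(a+1)j}\le6n^{-a-1}.$$
Hence (11) and (12) hold together with probability at least $1-n^{-a}$. Assume that they do.

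Write $\hat K=K(\hat S)$ and $\hat F=F(\hat S)$. Comparing the values of (6) at $\hat S$ and $S_0$ gives
$$\hat K\le K_0+2\langle z,\Pi_{\hat S}s-\Pi_{S_0}s\rangle+\|\Pi_{\hat S}z\|_2^2.\tag{13}$$
By (11), the last term is at most $\Lambda|\hat S|/1600$. By (11) and Lemma 8,
$$|\langle z,u_{\hat F}-\Pi_{\hat S}s\rangle|\le\hat K/10,\qquad|\langle z,u_{F_0}-\Pi_{S_0}s\rangle|\le K_0/10.$$
Lemmas 7 and 8 also give
$$|\hat F|+|F_0|\le\frac{\theta(\hat K+K_0)}\Lambda,\qquad\|u_{\hat F}-u_{F_0}\|_2\le2\sqrt{\hat K+K_0}.$$
Since $\theta\kappa_n\log n\le4a\rho_n(\mu)$, inequality (12) yields, for large $C_1$,
$$|\langle z,u_{\hat F}-u_{F_0}\rangle|\le(\hat K+K_0)/20.$$
Substituting in (13), we get
$$\hat K\le K_0+0.3(\hat K+K_0)+\hat K/1600,$$
so $\hat K\le2K_0$. Finally,
$$\|\hat s_\Lambda-s\|_2^2=\|s-\Pi_{\hat S}s\|_2^2+\|\Pi_{\hat S}z\|_2^2\le\hat K.\qquad\square$$

**Remark 1.** Flatness was used only for (11). If $\Lambda\ge C\kappa_n\log n$, then (11) follows from Lemma 3(b) instead. So for $\mu=1$, Theorem 2 holds for every library with $M\le n^a$.

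**Remark 2.** In [3, Theorem 4] the threshold and the factor carry an extra multiplier $j_0^{1-2/q}$, where $j_0$ is the sparsity of the ideal approximation. This multiplier cannot be kept. Take the standard basis, Weibull noise with $1<q<2$, and a signal with $j_0$ coordinates equal to $n$ and the rest zero. For a large fixed $j_0$, the proposed $\Lambda$ is below $T_n^2/4$. But $\mathsf P\{|z_i|>T_n/2\}\ge n^{-1/2}$, so the loss exceeds $\sqrt n$ with probability tending to one, whereas the asserted bound is $O(T_n^2)$. Our comparisons with [3] therefore concern the power of the logarithm, which is justified by Remark 1.

The same lemmas have a consequence for noiseless signals. Call an orthonormal set $S\subset\mathcal M$ an *orthogonal representation* of $s$ if $s=\sum_{e\in S}c_ee$ with all $c_e\ne0$. For a pair of bases, representations with fewer than $1/\mu$ terms are unique [14]. Lists of sparse representations in general dictionaries are studied in [15]. The following bound holds for any number of terms.

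**Corollary.** *In a library with $M$ atoms and coherence at most $\mu$, a vector has at most $(M+1)^{j\min\{1,4\mu\log M\}}$ orthogonal representations with at most $j$ terms. Conversely, for $(\log n)^{-2}\le\mu\le1$ there are $j\ge1$, a library in $\mathfrak L_n(a,\mu)$ and a vector with at least $n^{cj\min\{1,\mu\log n\}}$ such representations.*

*Proof.* For the first claim it suffices to show that $S\mapsto F(S)$ is injective on the representations of $s$. Suppose $F(S)=F(S')$. For $e\in S\setminus S'$ we have $\langle s,e\rangle=\sum_{f\in S'\setminus S}\langle s,f\rangle\langle f,e\rangle$. Since $S'\subset\mathcal C_{F(S)}$, inequality (7) gives
$$\sum_{e\in S\setminus S'}|\langle s,e\rangle|\le\frac12\sum_{f\in S'\setminus S}|\langle s,f\rangle|.$$
The same holds with $S$ and $S'$ exchanged. Both sums therefore vanish, and $S=S'$.

For the converse, build the second library of Theorem 1 with $b_h=w_h$. The perfect matchings give at least $d^{0.9k}$ distinct representations of $\sum_vw_v$, each with $j=kg$ terms. Now use (10). □

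**Example 3.** Consider the Weibull noise of Example 2. For $1<q<2$, Theorems 1 and 2 give (2), that is, the following orders.

| Coherence | Optimal factor over $\mathfrak L_n(a,\mu)$ |
|---|---|
| $\mu\le(\log n)^{-2/q}$ | $\log n$ |
| $(\log n)^{-2/q}\le\mu\le(\log n)^{-1}$ | $\mu(\log n)^{1+2/q}$ |
| $\mu\ge(\log n)^{-1}$ | $(\log n)^{2/q}$ |

For $q\ge2$ the order is $\log n$ for every $\mu$. Thus lighter tails do not lower the worst-case order of the factor in [3, Theorem 3].

**Example 4.** Incoherence helps because the oracle in (1) works in one basis. It does not help against an oracle that may combine atoms from different bases. Assume Condition B and take $x,\ell$ from (9).

Let $w_1,\dots,w_d$ be normalized indicators of disjoint blocks of at least $n/(2d)$ coordinates. For $h\in\{1,\dots,d\}^2$ let $w_h=d^{-1/2}\sum_i\pm w_i$. By Lemma 2(b), the signs can be chosen so that $|\langle w_h,w_{h'}\rangle|\le d^{-1/3}$ for $h\ne h'$. Choose disjoint sets $J_h$ of size $\ell$, and let $b_h$ be the unit vector in the direction of $n^2w_h+x\mathbf 1_{J_h}$.

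Apply Lemma 6 to the $d^2+d$ vectors $b_h$ and $w_i$, with $g=1$ and all supporting sets equal to $\{1,\dots,n\}$. The resulting library lies in $\mathfrak L_n(a,n^{-\varepsilon/4})$.

If $N$ contains one element from each row of $\{1,\dots,d\}^2$, then $x\sum_{h\in N}\mathbf 1_{J_h}$ is a combination of $2d$ atoms: the $b_h$ with $h\in N$, and $w_1,\dots,w_d$. By Lemma 4 with $k=d$, every estimator has loss at least $cd\,\kappa_n\log n$ on one of these signals, with probability at least $1-\eta$. For Weibull noise with $1<q<2$ this is the full order $(\log n)^{2/q}$ per atom, although the coherence is a negative power of $n$.

## 3 Conclusions

For noise satisfying Conditions A and B, the optimal oracle factor over flat libraries of polynomial size and coherence at most $\mu$ has order $\rho_n(\mu)$. The algorithm of Donoho and Johnstone attains it after a change of threshold only. For heavy Weibull tails, the power $2/q$ in [3] is necessary even for a library of coherence $1/\log n$ in which each basis separately admits the Gaussian factor.

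The result is a worst case over $\mathfrak L_n(a,\mu)$, and a particular library may allow a smaller factor. The constants have not been optimized, and the failure probability in Theorem 2 is $n^{-a}$ whatever the sparsity of the signal.

## References

1. DONOHO, D., JOHNSTONE, I. (1994) *Ideal denoising in an orthonormal basis chosen from a library of bases.* C. R. Acad. Sci. Paris, Sér. I, 319, 1317–1322.
2. FERRANDO, S., PYKE, R. (2008) *Ideal denoising for signals in sub-gaussian noise.* Appl. Comput. Harmon. Anal. 24, 1–13.
3. TROSHKI, V. B. *Ideal de-noising for signals in φ-sub-Gaussian noise.* (Received 18.12.2013.)
4. GIULIANO ANTONINI, R., KOZACHENKO, YU., NIKITINA, T. (2003) *Spaces of φ-subgaussian random variables.* Memorie di Matematica e Applicazioni 27, 95–124.
5. AVERKAMP, R., HOUDRÉ, C. (2003) *Wavelet thresholding for non-necessarily Gaussian noise: idealism.* Ann. Statist. 31, 110–151.
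6. COMMINGES, L., COLLIER, O., NDAOUD, M., TSYBAKOV, A. (2021) *Adaptive robust estimation in sparse vector model.* Ann. Statist. 49; arXiv:1802.04230.
7. BELLONI, A., CHERNOZHUKOV, V., WANG, L. (2014) *Pivotal estimation via square-root Lasso in nonparametric regression.* Ann. Statist. 42, 757–788.
8. VERSHYNIN, R. (2018) *High-Dimensional Probability.* Cambridge University Press.
9. BALL, K. (1997) *An elementary introduction to modern convex geometry.* In: Flavors of Geometry, Cambridge University Press, 1–58.
10. DUCHI, J., WAINWRIGHT, M. (2013) *Distance-based and continuum Fano inequalities with applications to statistical estimation.* arXiv:1311.2669.
11. ACHLIOPTAS, D., COJA-OGHLAN, A. (2008) *Algorithmic barriers from phase transitions.* Proc. 49th IEEE FOCS, 793–802.
12. KLEITMAN, D., WINSTON, K. (1982) *On the number of graphs without 4-cycles.* Discrete Math. 41, 167–172.
13. TROPP, J. (2006) *Just relax: convex programming methods for identifying sparse signals in noise.* IEEE Trans. Inform. Theory 52, 1030–1051.
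14. ELAD, M., BRUCKSTEIN, A. (2002) *A generalized uncertainty principle and sparse representation in pairs of bases.* IEEE Trans. Inform. Theory 48, 2558–2567.
15. ABO KHAMIS, M., GILBERT, A., NGO, H., RUDRA, A. (2014) *Sparse approximation, list decoding, and uncertainty principles.* arXiv:1404.5190.
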